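# Convex entropy decay without pointwise curvature in the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $0<\beta<1/2$, we prove that relative entropy is a convex function of time along heat-bath dynamics for the Gaussian Sherrington–Kirkpatrick model, and that entropy production decays at rate at least $1-2\beta-o(1)$. With probability tending to one, this holds for all external fields and initial laws at once. For $2/3\le\beta\le1$, convexity fails in some disorder-dependent field. The Bakry–Émery and entropic Ricci curvatures of the zero-field chain are negative and of order $\sqrt n$ at every $\beta>0$.

## 1 The theorems and the plan of the proof

Is a spin glass at high temperature positively curved? The recent paper [15] proves a dimension-free spectral gap for the zero-field Sherrington–Kirkpatrick (SK) model at every $\beta<1$, and its last step is a signed curvature inequality. That inequality bounds the second time derivative of the variance, which describes the entropy only near equilibrium. We ask whether the cancellation of signs also controls the second derivative of the entropy far from equilibrium, and whether it reflects a pointwise curvature bound. For $\beta<1/2$ the first answer is yes. The second answer is no for every $\beta>0$.

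Let $J$ be a symmetric $n\times n$ matrix with zero diagonal. In the SK model its entries $J_{ij}$, $i<j$, are independent $N(0,\beta^2/n)$. For $h\in\mathbb R^n$, set
$$\mu_h(x)\propto\exp\{\tfrac12x^TJx+h^Tx\},\qquad x\in\{-1,1\}^n.$$
The generator $L=\sum_iL_i$ resamples each spin from its conditional law at rate one. For an initial law $\nu$, let $\nu_\tau$ be the law at time $\tau$. Write $H(\tau)$ for its relative entropy with respect to $\mu_h$, and $I(\tau)=-H'(\tau)$ for the entropy production. Define
$$\kappa(J,h)=\inf_\nu H''(0)/I(0),$$
where the infimum is over laws $\nu\ne\mu_h$ of full support.

Suppose $\kappa(J,h)\ge\kappa>0$. Then, for every initial law, $H$ is convex and $e^{\kappa\tau}I(\tau)$ is nonincreasing. Integration gives the modified logarithmic Sobolev inequality $\kappa H\le I$. Below, $\beta$ is fixed, and "whp" means with probability tending to one over $J$.

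**Theorem 1.1.** *In the SK model with $0<\beta<1/2$, for every $\kappa<1-2\beta$, whp $\inf_h\kappa(J,h)\ge\kappa$.*

This follows from a deterministic criterion. Put $\varepsilon_J=\max_{i,j}|J_{ij}|$ and $\sigma^2=\max_i\sum_jJ_{ij}^2$.

**Theorem 1.2 (Spectral criterion).** *There are universal constants $\varepsilon_0,C>0$ such that, if $\varepsilon_J\le\varepsilon_0$, then for every $h$*
$$\kappa(J,h)\ge1-\max\{\|J\|,4\sigma^2\}-C\sigma^2\sqrt{\varepsilon_J},$$
*provided the right side is nonnegative.*

The threshold $\|J\|=1$ is optimal (Remark 3.3).

The usual way to bound $\kappa$ is through a pointwise curvature. Let $\kappa_{\rm BE}$ be the Bakry–Émery curvature of $L$, and $\kappa_{\rm EM}$ its entropic Ricci curvature in the sense of Erbar and Maas. Both are recalled in Section 5. One always has $\kappa\ge2\kappa_{\rm EM}$ [11].

**Theorem 1.3 (Pointwise curvature).** *In the zero-field SK model with any $\beta>0$, whp both $\kappa_{\rm BE}$ and $\kappa_{\rm EM}$ lie in $[-C_\beta\sqrt n,-c_\beta\sqrt n]$, for positive constants $c_\beta,C_\beta$.*

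**Theorem 1.4 (Lower temperatures).** *The following hold in the SK model.*

- *(a) For every $\beta$, whp $\inf_h\kappa(J,h)\ge-C_\beta$.*
- *(b) There is a universal $\beta_0>1/2$ such that, for $\beta<\beta_0$ and any deterministic sequence of fields, whp $\kappa(J,h)\ge c_\beta>0$.*
- *(c) For every $\beta$ there are $\alpha,h_*>0$ such that whp $\kappa(J,h)\ge1/2$ for all $h$ with $\#\{i:|h_i|<h_*\}\le\alpha n$.*
- *(d) For $2/3\le\beta\le1$, whp $\inf_h\kappa(J,h)\le-c_\beta<0$.*

Thus convexity in all fields is lost between $1/2$ and $2/3$. We do not locate the exact threshold. We also leave open whether convexity holds at zero field for $\beta_0\le\beta<1$.

### 1.1 Earlier work

Differentiating the entropy twice is the method of Bakry and Émery [4]. Caputo, Dai Pra, and Posta [7] developed it for jump processes by organizing $H''$ over pairs of moves. Erbar and Maas [12] introduced entropic Ricci curvature.

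For spin systems, Erbar, Henderson, Menz, and Tetali [11] gave a perturbative criterion, and Conforti [8] and Pedrotti [17] gave coupling criteria. These add up the absolute changes of the jump rates, which in the SK model restricts them to $\beta=O(n^{-1/2})$. For the limiting Curie–Weiss equation, Kraaij [14] and Erbar, Fathi, and Schlichting [10] reached the critical temperature. We know of no earlier convexity result for the SK model at a fixed $\beta>0$.

First-derivative inequalities are better understood. Spectral conditions give a gap [9] and a modified logarithmic Sobolev inequality [2] for $\beta<1/4$, and [3] extends the range to about $0.295$. Wang [18] proved both inequalities for $\beta<1/2$, uniformly in the field. Boban, Li, and Oveis Gharan [6] moved the gap slightly past $1/2$, and [15] reached $\beta<1$ at zero field. In large fields, Bandeira, El Alaoui, and Rödder [5] proved polynomial mixing, and Paliy and Sohn [16] proved a modified logarithmic Sobolev inequality. Such inequalities do not determine the sign of $H''$.

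The idea of keeping the signed first-order term of a two-spin calculation is Wang's; [15, Lemma 8.1] is a variant. Both concern quadratic forms. Here the calculation is nonlinear, and it must be uniform over all laws of the pair. Part (c) uses the small-set argument of [15, Section 8]. Part (d) is related to the observation of Gufler, Schertzer, and Schmidt [13] that the TAP free energy loses concavity, at disorder-dependent magnetizations, before $\beta=1$.

### 1.2 Notation and the second derivative

For real $z,y$, define
$$m=\tanh z,\quad t=\tanh y,\quad a=z-y,\quad b=m-t,$$
$$u=1-m^2,\quad v=1-t^2,\quad k=1-mt,\quad w=b+va,$$
$$D=ab+b^2/u,\quad Q=b^2+w^2/4,\quad P=mb,\quad R=tva.$$
The addition formulas give
$$k=\frac{\cosh a}{\cosh z\cosh y},\quad b=k\tanh a,\quad 2k=u+v+b^2,\quad \frac{b^2}u=v\sinh^2a. \tag{1.1}$$
In particular,
$$|b|\le\min\{k,|a|\},\qquad b^2/k\le ab\le D,\qquad va^2\le b^2/u\le D. \tag{1.2}$$

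Let $x^{(i)}$ be $x$ with spin $i$ flipped, and put $d_if=(f(x)-f(x^{(i)}))/(2x_i)$. For a law $\nu$ of full support, a subscript $i$ means evaluation at
$$z_i=d_i\log\nu,\qquad y_i=h_i+(Jx)_i.$$
These do not depend on $x_i$. The conditional mean of $x_i$ is $m_i$ under $\nu$ and $t_i$ under $\mu_h$. Hence $L_if=-(x_i-t_i)d_if$ and $\mathbb E_\nu L_if=-\mathbb E_\nu[b_id_if]$.

With $\rho=\nu/\mu_h$, reversibility gives $I(0)=\mathbb E_\nu\sum_ia_ib_i$ and
$$H''(0)=\mathbb E_{\mu_h}\Big[L\rho\,L\log\rho+\frac{(L\rho)^2}\rho\Big]=\sum_{i,j}\mathbb E_\nu[b_jd_jG_i], \tag{1.3}$$
where $G_i=-L_i\log\rho-L_i\rho/\rho=G(x_i;z_i,y_i)$ and
$$G(x;z,y)=(x-t)a+1-\frac{1+xt}{1+xm}.$$
The term $i=j$ is $\mathbb E_\nu D_i$. For $i\ne j$, put $\Psi_{ij}=\mathbb E_\nu[b_jd_jG_i+J_{ij}b_jw_i]$. Then
$$H''(0)=\mathbb E_\nu\Big[\sum_iD_i-b^TJw\Big]+\sum_{i\ne j}\Psi_{ij}. \tag{1.4}$$

Norms are Euclidean or operator norms. For the SK model we use the standard limits $\|J\|\to2\beta$, $\sigma^2\to\beta^2$, and $\varepsilon_J\to0$ in probability. Adding an independent $N(0,2\beta^2/n)$ diagonal to $J$ gives a GOE matrix $\tilde J$ with $\|\tilde J-J\|\to0$.

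### 1.3 The main input

The signs of the interaction are kept in $b^TJw$. The remaining terms of (1.4) cost only the squares of the couplings. To state this, define
$$B_{ij}=u_jb_i^2+2k_ib_j^2,\qquad K_{ij}=\Big[2(P_i+R_i)P_j-b_i^2b_j^2+\frac{B_{ij}^2}{8k_ik_j}\Big]_+.$$

**Proposition 1.5 (Entropic two-spin estimate).** *There are universal $\varepsilon_0,C>0$ such that, for every $h$ and every $\nu$ of full support, $|J_{ij}|\le\varepsilon_0$ implies*
$$\Psi_{ij}\ge-J_{ij}^2\,\mathbb E_\nu K_{ij}-C|J_{ij}|^{5/2}\,\mathbb E_\nu(D_i+D_j).$$

### 1.4 Organization

Section 2 deduces the lower bounds on $\kappa$ from Proposition 1.5, and Section 3 proves the proposition. Section 4 constructs a field in which entropy production increases. Section 5 treats the pointwise curvatures.

## 2 From the two-spin estimate to convex entropy decay

### 2.1 Scalar bounds

The signed term will use up the part $Q$ of the diagonal term $D$. The two-spin costs must therefore fit inside $D-Q$.

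**Lemma 2.1.** *Put $F=4m^2b^2+2t^2b^2+t^2v^2a^2$.*

1. *$K_{12}+K_{21}\le F_1+F_2$.*
2. *$F\le6Q$ and $F\le4(D-Q)-t^2Q/2$. In particular, $Q\le D$.*
3. *$K_{12}\le C(\sqrt{Q_1Q_2}+v_1Q_2+v_2Q_1)$.*
4. *For each $\eta>0$ there is $C_\eta$ such that $Q\le\eta D+C_\eta ab$ always, and $Q\le\eta D$ when $|y|\ge C_\eta$.*

*Proof.* (1) Since $2k_2-u_2\ge b_2^2$, expanding the square gives
$$\frac{B_{12}^2}{8k_1k_2}-b_1^2b_2^2\le\frac{u_2^2}{8k_2}\frac{b_1^4}{k_1}+(k_1-b_1^2)\frac{b_2^4}{2k_2}\le\frac{b_1^4}{6k_1}+\frac{b_2^4}{2k_2}.$$
Here we used $u^2/k\le(1-|m|)(1+|m|)^2\le32/27$ and $k-b^2\le1$. Also $2(P_1+R_1)P_2\le P_1^2+R_1^2+2P_2^2$. Each site therefore contributes at most $3P^2+R^2+\frac23b^4/k$ to $K_{12}+K_{21}$.

If $mt\le0$, then $b^2/k\le(m-t)^2\le\frac32(m^2+2t^2)$. If $mt>0$, then $b^2/k\le\max\{m^2,t^2\}$. In both cases the contribution is at most $F$.

(2) The first bound follows from $v|a|\le|w|$. For the second, assume $b\ne0$ and put $r=va/b$. By (1.2), $r\ge v$ and $r^2\le v/u$. Substitution gives
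$$E:=\frac{4(D-Q)-F}{b^2}=\frac{4rt^2}v+\frac{4m^4}u-(1-r)^2-t^2(2+r^2).$$
If $r\le1$, then $1-r\le t^2$, so $E\ge t^2(1+r-r^2)\ge t^2$. If $r\ge1$, then $t^2\le m^2$ and $r\le u^{-1/2}$. Thus $(r-1)^2\le m^4/u$ and $t^2r^2\le t^2+m^4/u$, which give $E\ge t^2r^2$. The claim follows from $Q\le2b^2\max\{1,r^2\}$.

(3) We have $|(P_1+R_1)P_2|\le C\sqrt{Q_1Q_2}$ and $B_{12}^2/(8k_1k_2)\le2k_2b_1^2+2k_1b_2^2$. Now use $k=v-tb\le v+|b|$ and $|b|\le2$.

(4) We have $Q\le2b^2+v^2a^2$ and $b^2\le ab$. For bounded $|a|$, the bound $v\le2k$ gives $v^2a^2\le Cab$. For large $|a|$, use $va^2\le(a/\sinh a)^2D$. This proves the first assertion. For the second, $Q\le(2b/a+v)D$, and the secant slope $b/a$ is at most $\max\{4/|y|,\operatorname{sech}^2(y/2)\}$. ∎

### 2.2 The spectral criterion

Proposition 1.5, (1.4), and Lemma 2.1(1) give the entropic counterpart of the signed curvature inequality:
$$H''(0)\ge\mathbb E_\nu\Big[(1-C\sigma^2\sqrt{\varepsilon_J})\sum_iD_i-b^TJw-\sigma^2\sum_iF_i\Big]. \tag{2.1}$$

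*Proof of Theorems 1.1, 1.2, and 1.4(a).* We have $b^TJw\le\|J\|\sum_iQ_i$. By Lemma 2.1(2),
$$\|J\|Q+\sigma^2F\le\|J\|Q+4\sigma^2(D-Q)\le\max\{\|J\|,4\sigma^2\}D.$$
Since $\mathbb E_\nu\sum_iD_i\ge I(0)$, Theorem 1.2 follows. In the SK model with $\beta<1/2$, the maximum tends to $2\beta$, which proves Theorem 1.1.

For arbitrary $\beta$, bound the two costs in (2.1) by $(\|J\|+6\sigma^2)\sum_iQ_i$. Lemma 2.1(4), with $\eta$ small in terms of $\beta$, then gives Theorem 1.4(a). ∎

### 2.3 Deterministic fields and large fields

*Proof of Theorem 1.4(b).* We may assume $\beta\in[1/2,1]$. We first show that, for a universal $c>0$, whp all $x\in\{-1,1\}^n$ and $p\in\mathbb R^n$ satisfy
$$|p^TJp|\le\sum_i\big(2\beta-c+t_i^2/10\big)p_i^2. \tag{2.2}$$

For fixed $x$, the Gaussian vector $h+\tilde Jx$ has covariance at least $\beta^2$ times the identity. Any given $\lceil n/2\rceil$ of its coordinates therefore all lie in $[-0.02,0.02]$ with probability at most $0.04^{n/2}$. There are at most $4^n$ choices of $x$ and of the coordinates. Hence whp $T(x)=\{i:|y_i|\le0.01\}$ has at most $n/2$ elements for every $x$.

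Next compare $\pm p^T\tilde Jp$ with $2\beta n^{-1/2}g^Tp$, where $g$ is standard Gaussian, on unit vectors with at most $n/2$ nonzero coordinates. The Sudakov–Fernique inequality and Gaussian concentration give whp $\|J_{TT}\|\le2\beta-c_1$ for all $|T|\le n/2$, with a universal $c_1>0$.

If a unit vector $p$ has norm $\xi$ outside $T(x)$, it follows that
$$|p^TJp|\le\min\{2\beta+o(1),\ 2\beta-c_1+7\xi\},\qquad\sum_it_i^2p_i^2\ge\xi^2\tanh^2(0.01).$$
Treating $\xi\le c_1/14$ and $\xi>c_1/14$ separately proves (2.2).

Take $\eta=\min\{c/24,1/20\}$ and $\beta\le1/2+\eta$. Applying (2.2) to $b\pm w/2$ gives
$$b^TJw\le\sum_i(1+2\eta-c+t_i^2/10)Q_i.$$
Whp $\sigma^2\le(1/4-\eta)+3\eta$, so the two bounds in Lemma 2.1(2) give
$$D-\sigma^2F\ge4\eta D+(1-22\eta+t^2/10)Q.$$
Now (2.1) yields $\kappa(J,h)\ge3\eta$. ∎

*Proof of Theorem 1.4(c).* Fix a small $\eta>0$. There is $\alpha>0$ such that whp
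$$\|J_{SS}\|\le\eta,\qquad\max_i\sum_{j\in S}J_{ij}^2\le\eta\qquad\text{for all }|S|\le2\alpha n.$$
These are the two union bounds in the proof of [15, Lemma 8.2]; scaling extends them to every $\beta$.

Choose $y_*$ so that $|y|\ge y_*$ implies $Q\le\eta^2D$ and $v\le\eta$. Since $\|Jx\|^2\le\|J\|^2n$, a large $h_*$ ensures that $S(x)=\{i:|y_i|<y_*\}$ has at most $2\alpha n$ elements for every $x$.

The vectors $b$, $w/2$, and $(\sqrt{Q_i})_i$ have squared norm at most $\sum_iD_i$. Outside $S(x)$, their squared norm is at most $\eta^2\sum_iD_i$. Splitting into blocks and using Lemma 2.1(3), we obtain
$$b^TJw+\sum_{i\ne j}J_{ij}^2K_{ij}\le C_\beta\,\eta\sum_iD_i.$$
Choose $\eta$ with $C_\beta\eta\le1/4$, and apply (1.4) and Proposition 1.5. ∎

## 3 The two-spin estimate

Label the two sites $1,2$ and condition on all other spins. The conditional laws under $\nu$ and $\mu_h$ have the forms
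$$Z^{-1}e^{\alpha_1x_1+\alpha_2x_2+\theta x_1x_2},\qquad (Z')^{-1}e^{\eta_1x_1+\eta_2x_2+\varepsilon x_1x_2},$$
where $\varepsilon=J_{12}$ and the other five parameters are arbitrary. In this section $\mathbb E$ refers to the first law. Put
$$\delta=\theta-\varepsilon,\qquad\psi=\mathbb E[b_2d_2G_1+\varepsilon b_2w_1].$$
It suffices to prove Proposition 1.5 for $\psi$. By continuity we may assume $\varepsilon\ne0$.

### 3.1 An exact formula

We replace the spin $x_2$ by a real variable $s\in[-1,1]$. Quantities without a subscript are evaluated at $z=\alpha_1+\theta s$, $y=\eta_1+\varepsilon s$. Write $\langle\cdot\rangle=\frac12\int_{-1}^1\cdot\,ds$, and set
$$e=b(m+t)+2tva,\qquad M=\mathbb E[b_2(s+m_2)],$$
$$N=\mathbb E\frac{x_1b_2}{1+x_1m},\qquad W=\mathbb E\frac{k_2}{1+x_1m}.$$

**Lemma 3.1.** *One has*
$$\psi=\big\langle(2k\delta+\varepsilon b^2)N+(\delta(u+v)-\varepsilon e)\,\varepsilon M\big\rangle. \tag{3.1}$$
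*Put $A=\alpha_2-\eta_2$, $\omega=\varepsilon\langle\tanh(\eta_2+\varepsilon s)\rangle$, and $p=\theta s+\omega$. Then*
$$N=W_+\tanh(\delta-p)+W_-\tanh(\delta+p),\qquad W=W_++W_-, \tag{3.2}$$
*where $W_\pm=Z_0e^{\pm A}\cosh z\cosh(\delta\mp p)$ and $Z_0>0$ does not depend on $s$.*

*Proof.* Direct differentiation gives
$$\partial_zG=\frac{2kx}{1+xm},\qquad\partial_yG=-w-\frac{(u+v)x}{1+xm}.$$
Using $2k-u-v=b^2$, we get
$$d_2G_1=\Big\langle\frac{dG}{ds}\Big\rangle=\Big\langle-\varepsilon w+\frac{(2k\delta+\varepsilon b^2)x_1}{1+x_1m}\Big\rangle.$$
Also $dw/ds=\delta(u+v)-\varepsilon e$, and integration by parts gives $w_1-\langle w\rangle=\langle(s+x_2)\,dw/ds\rangle$. Since $b_2$ depends only on $x_1$, we may replace $x_2$ by $m_2$ in the expectation. This proves (3.1).

For (3.2), the marginal of $x_1$ is $2Z^{-1}e^{\alpha_1x_1}\cosh z_2$, and $(1+x_1m)^{-1}=e^{-x_1z}\cosh z$. Moreover $a_2=A+\delta x_1$, and $\cosh y_2$ is a constant multiple of $e^{\omega x_1}$. By (1.1),
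$$N=Z_0\cosh z\sum_{x=\pm1}xe^{-px}\sinh(A+\delta x),\qquad W=Z_0\cosh z\sum_{x=\pm1}e^{-px}\cosh(A+\delta x).$$
Collecting the coefficients of $e^{\pm A}$ proves the claim. ∎

### 3.2 Nearby couplings

When $\delta$ is small, we expand each factor in (3.1). The error must vanish at equilibrium and remain controlled as the one-spin fields diverge.

**Lemma 3.2.** *Suppose $\gamma=|\delta|+|\varepsilon|\le1$. Evaluate the subscripted quantities at any one of the four configurations. Then*
$$\begin{aligned}\psi={}&2k_1k_2\delta^2+\varepsilon\delta B_{12}+\varepsilon^2\{b_1^2b_2^2-2(P_1+R_1)P_2\}\\&+O(\gamma)\{k_1k_2\delta^2+\varepsilon^2(D_1+D_2)\},\end{aligned} \tag{3.3}$$
*with a universal implied constant.*

*Proof.* Put $X=|\delta|+|\varepsilon|(\sqrt{D_1/k_1}+\sqrt{D_2/k_2})$. By (1.2) and $v\le2k$,
$$|\varepsilon|(|b_i|+v_i|a_i|)\le3k_iX\qquad(i=1,2).$$
As $s$ varies, $k,u,v$ change by factors $1+O(\gamma)$. The values $m,t$ change by $O(\gamma)$, and $a$ changes by $O(|\delta|)$. Hence
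$$b=k\tanh a=b_1+O(k_1|\delta|+\gamma|b_1|).$$
The same comparisons hold at site $2$ as $x_1$ varies.

The marginal of $x_1$ is $\frac12(1+x_1m)e^{O(\gamma)}$, so $W=k_2(1+O(\gamma))$. From (3.2),
$$\frac NW=\frac{\tanh\delta-\tanh A\tanh p}{1-\tanh A\tanh\delta\tanh p}.$$
Here $\tanh A=b_2/k_2+O(|\delta|)$ and $\tanh p=\theta s+\varepsilon t_2+O(\gamma^2)$. The four factors in (3.1) are therefore
$$\begin{aligned}2k\delta+\varepsilon b^2&=2k_1\delta+\varepsilon b_1^2+O(\gamma k_1X),\\ N&=k_2\delta-b_2(\theta s+\varepsilon t_2)+O(\gamma k_2X),\\ \delta(u+v)-\varepsilon e&=\delta(2k_1-b_1^2)-\varepsilon(2P_1+2R_1-b_1^2)+O(\gamma k_1X),\\ \varepsilon M&=\varepsilon b_2(s+m_2)+O(\gamma k_2X).\end{aligned}$$
The leading terms in the first and third lines are $O(k_1X)$, and those in the other lines are $O(k_2X)$. The total error in (3.1) is thus $O(\gamma k_1k_2X^2)$, which has the stated form. Terms linear in $s$ average to zero. Multiplying out the rest, with $k_2-m_2b_2=u_2$, gives (3.3). ∎

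**Remark 3.3.** Take $J_{ij}=\lambda/n$ for $i\ne j$, $h=0$, and a product law $\nu$ with mean $m$. Then $\delta=-\varepsilon$, so (3.3) gives $\Psi_{ij}=O(n^{-2})$. By (1.4), $H''(0)/n\to D-\lambda bw$, evaluated at $y=\lambda m$. As $m\downarrow0$, we have $D\sim bw\sim2a^2$. Convexity therefore fails for every $\lambda>1$ and large $n$, although $\sigma^2$ and $\varepsilon_J$ tend to zero.

### 3.3 Separated couplings and completion of the estimate

Suppose $|\delta|\ge|\varepsilon|$ and $|\varepsilon|\le1$. Since $\delta\mp p$ differs from $\delta(1\mp s)$ by at most $2|\varepsilon|$, (3.2) gives
$$\delta N\ge|\delta|\sum_\pm W_\pm\tanh(|\delta|(1\mp s))-2|\varepsilon\delta|W.$$
Because $k\cosh z=\cosh a/\cosh y$, the functions $\log(kW_\pm)$ are $4|\delta|$-Lipschitz in $s$. Put $\ell=\min\{1,1/|\delta|\}$. The integral of $kW_+$ over $[1-\ell,1]$ is at most $e^4$ times its integral over $[1-2\ell,1-\ell]$. The analogous bound holds for $kW_-$ at the other endpoint. Consequently
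$$\langle2k\delta N\rangle\ge\big(c|\delta|\min\{|\delta|,1\}-4|\varepsilon\delta|\big)\langle kW\rangle.$$

For the other terms in (3.1), use
$$b^2\le2k,\quad u+v\le2k,\quad|N|\le W,\quad|M|\le4\min\{W,1\},\quad|e|\le2k+2v|a|.$$
To bound $v|a|$, let $s_0\in\{-1,1\}$ be the value of $x_2$ at which $D_1$ is smaller. Then
$$|a|\le2|\delta|+|\varepsilon|^{-1}+|\varepsilon|a(s_0)^2,\qquad v\,a(s_0)^2\le Cv(s_0)a(s_0)^2\le C\,\mathbb ED_1.$$
Altogether,
$$\psi\ge\big[c|\delta|\min\{|\delta|,1\}-C|\varepsilon|(1+|\delta|)\big]\langle kW\rangle-C|\varepsilon|^3\,\mathbb ED_1. \tag{3.4}$$

*Proof of Proposition 1.5.* Choose a large universal $C_0$, and then a small $\varepsilon_0$. If $|\delta|\ge C_0\sqrt{|\varepsilon|}$, the bracket in (3.4) is nonnegative, and the estimate follows.

Otherwise $\gamma=O(\sqrt{|\varepsilon|})$. Complete the square in (3.3):
$$(2-C\gamma)k_1k_2\delta^2+\varepsilon\delta B_{12}\ge-(1+C'\gamma)\,\varepsilon^2\frac{B_{12}^2}{8k_1k_2}.$$
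The last fraction is at most $4(b_1^2+b_2^2)\le4(D_1+D_2)$. Hence, at each of the four configurations,
$$\psi\ge-\varepsilon^2K_{12}-C|\varepsilon|^{5/2}(D_1+D_2).$$
Average over these configurations and then over the other spins. ∎

## 4 Loss of convexity in an adapted field

Fix $2/3\le\beta\le1$. We will freeze the spins on which the top eigenvector of $J$ is small. This costs little of the top eigenvalue, while it reduces the fluctuations of the remaining local fields. Asymptotic notation in this section holds in probability.

### 4.1 The initial law

Let $\phi$ be a unit top eigenvector of $\tilde J$ with uniform sign, and let $\phi'$ be an independent uniform unit vector. Let $U$ be the reflection in $(\phi-\phi')^\perp$, and put $V=U\tilde JU$. Given $(\phi,\phi')$, the matrix $V$ is a GOE matrix conditioned to have top eigenvector $\phi'$. Thus $V$ is GOE, and $(V,\phi')$ is independent of $\phi$.

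The range of $V-\tilde J$ lies in the span of $\phi-\phi'$ and $\tilde J(\phi-\phi')$. By rotational invariance, each vector of the Gram–Schmidt basis $e^1,e^2$ of this span is uniform on the sphere.

Set $S=\{i:\sqrt n|\phi_i|>0.6\}$. With $\xi$ standard Gaussian,
$$|S|/n\to\mathbb P(|\xi|>0.6)=:\alpha<0.549,\qquad\sum_{i\in S}\phi_i^2\to\mathbb E[\xi^2;|\xi|>0.6]=:\bar M>0.948.$$
Let $\nu$ be the zero-field Gibbs law on $\{-1,1\}^S$ with couplings $V_{ij}$. Then $z_i=\sum_{j\in S\setminus\{i\}}V_{ij}x_j$ and $u_i=\operatorname{sech}^2z_i$. Define
$$q=(u_i\phi_i1_{i\in S})_{i\le n},\qquad Y=\sum_{i\in S}u_i\phi_i^2.$$

**Lemma 4.1.** *One has $\|\mathbb E_\nu xx^T\|=o(n)$ and $\mathbb E_\nu q^TJq=2\beta\,\mathbb E_\nu Y^2+o(1)$. Whp $2\beta\,\mathbb E_\nu Y\ge1.002$.*

*Proof.* Given $\phi$, the law $\nu$ is an SK law whose squared inverse temperature tends to $s=\alpha\beta^2<1$. By [1], its partition function satisfies $\log Z=\log\mathbb EZ+o(n)$. For independent uniform $x,x'$ and any $c>0$,
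$$\frac{\mathbb E[Z^2\,\nu^{\otimes2}(|x^Tx'|>cn)]}{(\mathbb EZ)^2}\le\mathbb E\big[e^{\beta^2(x^Tx')^2/2n};\,|x^Tx'|>cn\big].$$
The right side is exponentially small by Hoeffding's inequality, since $s<1$. Hence $\|\mathbb E_\nu xx^T\|_F^2=\mathbb E_{\nu\otimes\nu}(x^Tx')^2=o(n^2)$.

Given $V,\phi',x$, and $(|\phi_i|)_i$, the signs of $\phi$ are independent and uniform. Let $A$ be a bounded diagonal matrix determined by these conditioning variables. Then $\phi'^TA\phi$ and $\phi^TAVA\phi$ have conditional mean $o(1)$ and variance $O(\|\phi\|_\infty^2)$, so both tend to zero. It follows that
$$Uq=(q-Y\phi)+Y\phi'+o(1),$$
where $q-Y\phi$ has the form $A\phi$. Therefore $q^T\tilde Jq=(Uq)^TV(Uq)=2\beta Y^2+o(1)$. These quantities are bounded whp, so we may average over $\nu$.

For the last assertion, reweight the joint law of $(V,x)$ by $Z/\mathbb EZ$. Given $x$, the couplings then acquire means $\beta^2x_ix_j/n$, and the law of $x_iz_i$ tends to $N(s,s)$. The mean of $u_i$ tends to
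$$\bar u=\mathbb E\operatorname{sech}^2(s+\sqrt s\,\xi)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\,\xi)\ge\{e^s(1+s)\}^{-1/2},$$
where we used $\operatorname{sech}y\ge e^{-y^2/2}$.

Truncate the weights $n\phi_i^2$ at a large constant. This gives a lower bound for $Y$ that is $O(1)$-Lipschitz in $V$ for the Frobenius norm. By Gaussian concentration, the event $Y<\bar u\bar M-c$ has exponentially small reweighted probability for each $c>0$. Since $Z\ge e^{-o(n)}\mathbb EZ$, we get $\mathbb E_\nu Y\ge\bar u\bar M-o(1)$ under the original law.

Finally, put $\bar s=0.549\beta^2$. Then
$$(2\beta\bar u\bar M)^2\ge\frac{(1.896\beta)^2}{e^{\bar s}(1+\bar s)}.$$
The right side increases on $[2/3,1]$, because $\bar s+\bar s/(1+\bar s)<1$. At $\beta=2/3$ it exceeds $1.5976/1.5878>1.006$. ∎

### 4.2 Proof of Theorem 1.4(d)

First consider the system on $S$ with interaction $J_{SS}$ and field $-\eta g$, where $g=\sqrt n\,\phi_S$ and $\eta>0$ is small and fixed. Up to a term that is $o(1)$ in every coordinate,
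$$a=z-y=\eta g+(V-\tilde J)_{SS}\,x.$$
Since $V-\tilde J$ has rank at most two and bounded norm, Lemma 4.1 gives $\mathbb E_\nu\|a-\eta g\|^2=o(n)$. For every $x$ we also have
$$|a_i|\le C\big(1+\sqrt n\,(|\phi_i|+|e^1_i|+|e^2_i|)\big),$$
and the right side has bounded empirical exponential moments. Hence we may replace $a$ by $\eta g$, at cost $o(n)$, in all the sums below.

Taylor expansion gives, uniformly in $z$,
$$b=ua+O(a^2),\qquad w=2ua+O(a^2),\qquad R=P+O(a^2),\qquad D=2ua^2+O(|a|^3e^{2|a|}).$$
For the pair $i,j$ we have $\delta_{ij}=V_{ij}-J_{ij}$. Thus $\gamma=o(1)$ uniformly over pairs, and $\sum_{i\ne j}\delta_{ij}^2=O(1)$. Lemma 3.2 yields
$$\sum_{i\ne j}\Psi_{ij}\le-4\,\mathbb E_\nu\sum_{i,j\in S}J_{ij}^2P_iP_j+O(\eta^3)n+o(n).$$
By the norm bound for Wigner matrices, $(J_{ij}^2)$ differs from the positive semidefinite matrix $\beta^2\mathbf 1\mathbf 1^T/n$ by $o(1)$ in operator norm. The first term on the right is therefore at most $o(n)$.

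Now (1.4), Lemma 4.1, and Jensen's inequality give
$$\begin{aligned}H''(0)/n&\le2\eta^2\,\mathbb E_\nu[Y-q^TJq]+O(\eta^3)+o(1)\\&\le2\eta^2\,\mathbb E_\nu Y\,(1-2\beta\,\mathbb E_\nu Y)+O(\eta^3)+o(1).\end{aligned}$$
For small $\eta$ this is whp below a negative constant. Also $I(0)\le\mathbb E_\nu\|a\|^2=O(n)$.

To return to $n$ spins, take $h_i=-\eta g_i-\sum_{j\notin S}J_{ij}$ on $S$, and $h_i=T$ outside $S$. Keep the same density $\rho$, viewed as a function of $x_S$, and renormalize it. In the first expression in (1.3), only the rates of sites in $S$ occur, and they do not depend on $T$. As $T\to\infty$ at fixed $n$, the law $\mu_h$ concentrates on $x_{S^c}=\mathbf 1$. Hence $H''(0)$ and $I(0)$ converge to their values on $S$, and a large finite $T$ proves the assertion. ∎

## 5 The pointwise curvatures

Both curvatures have a common description. The arithmetic and logarithmic means of $(1+m)(1-t)$ and $(1-m)(1+t)$ are $k$ and $b/a$. Let $\Lambda(m,y)$ be either one. It is nonnegative and concave in $m$, and it satisfies $\Lambda\le2$ and $|\partial_y\log\Lambda|\le2$. Put
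$$\mathcal A_\nu(f,f')=\sum_i\mathbb E_\nu[\Lambda_i\,d_if\,d_if'].$$
Let $\kappa_\Lambda$ be the largest constant such that, for all $f$ and all $\nu$ of full support,
$$\frac d{d\tau}\Big|_{\tau=0}\mathcal A_{\nu_\tau}(f,f)-2\mathcal A_\nu(f,Lf)\ge2\kappa_\Lambda\,\mathcal A_\nu(f,f). \tag{5.1}$$

For $\Lambda=k$, the form $\mathcal A_\nu$ is the $\nu$-mean of the carré du champ $\Gamma$. Then (5.1) says $\Gamma_2\ge\kappa_\Lambda\Gamma$ pointwise, so $\kappa_\Lambda=\kappa_{\rm BE}$. For $\Lambda=b/a$, it is the Hessian characterization of $\kappa_{\rm EM}$ in [12, Theorem 4.5].

Write $g_i=d_if$, and let $T_i=\Lambda_i+(x_i-m_i)\partial_m\Lambda_i$ be the tangent line of $\Lambda$ evaluated at $x_i$. It is nonnegative by concavity. The time derivative in (5.1) equals $\sum_i\mathbb E_\nu L(T_ig_i^2)$.

### 5.1 A rapidly moving local field

The weight $\Lambda_i$ depends on the local field $y_i$. The obstruction to (5.1) is a configuration at which one local field has drift of order $\sqrt n$.

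**Lemma 5.1.** *For each $\beta>0$, whp there is $x$ with $(Jx)_1=o(1)$ and $(J\tanh(Jx))_1\ge c_\beta\sqrt n$.*

*Proof.* Let $r=(J_{1j})_{j>1}$ and $\hat r=r/\|r\|$. Let $J'$ be the minor of $\tilde J$ on the sites $j>1$, which is independent of $r$. Realize the part of $J'\hat r$ orthogonal to $\hat r$ as the projection of $\beta\xi/\sqrt n$, with $\xi$ a standard Gaussian vector independent of $r$. Take $x'=\operatorname{sign}\xi$.

Then $\hat r^Tx'=O(1)$ in probability, and the compression of $J'$ to $\hat r^\perp$ is independent of $x'$ given $r$. Hence
$$J'x'=\beta\sqrt{2n/\pi}\;\hat r+\beta\xi'+o(\sqrt n)$$
in Euclidean norm, where $\xi'$ is standard Gaussian and independent of $(r,\xi)$. For $x=(1,x')$, the law of large numbers gives
$$n^{-1/2}(J\tanh(Jx))_1\to\beta\,\mathbb E\big[\zeta\tanh(\beta\sqrt{2/\pi}\,\zeta+\beta\zeta')\big]>0,$$
with $\zeta,\zeta'$ independent standard Gaussians.

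It remains to correct $(Jx)_1=r^Tx'=O(1)$. For each sign, a positive fraction of the products $r_jx_j$ have that sign and modulus at least $\beta/\sqrt n$. Flipping at most $n^{3/4}$ such spins, one at a time, gives $|(Jx)_1|\le2\varepsilon_J$. This changes $(J\tanh(Jx))_1$ by at most $2\|J\|^2n^{3/8}$. ∎

### 5.2 Proof of Theorem 1.3

**Upper bound.** Take $f=x_1$, so that $\mathcal A_\nu(f,Lf)=-\mathcal A_\nu(f,f)$. Under $\nu$, let $x_1$ have mean $m=1/2$ and be independent of the other spins. Then $T_1$ is a fixed smooth function of $(x_1,y_1)$, and (5.1) is linear in the law of the other spins. Let that law tend to the point mass supplied by Lemma 5.1.

Taylor expansion gives
$$LT_1=(\partial_yT_1)\,Ly_1+O(1),\qquad Ly_1=(J\tanh(Jx))_1-y_1.$$
The two values of $x_1$ change $Ly_1$ by $O(\sigma^2)$. Averaging over $x_1$ in (5.1), we obtain
$$2\kappa_\Lambda\,\Lambda(\tfrac12,y_1)\le\partial_y\Lambda(\tfrac12,y_1)\,(J\tanh(Jx))_1+O(1).$$
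At $y=0$, the derivative $\partial_y\Lambda$ equals $-m$ for the arithmetic mean and $(b/a-1)/a$ for the logarithmic mean. Both are negative, so $\kappa_\Lambda\le-c_\beta\sqrt n$.

**Lower bound.** Split the left side of (5.1) into the terms
$$\mathbb E_\nu\big[L_j(T_ig_i^2)-2\Lambda_ig_i\,d_iL_jf\big].$$
For both means, $-b\,\partial_m\Lambda\ge v-\Lambda$. This is an identity for $k$. For $b/a$, the left side is $\Lambda^2/u-\Lambda$, and (1.2) applies. The term $j=i$ is therefore at least $\mathbb E_\nu[(\Lambda_i+v_i)g_i^2]$.

For $j\ne i$, let $\bar c$ be the uniform average, over $x_i=\pm1$, of the flip rate $(1-x_jt_j)/2$. That rate equals $\bar c\,(1+O(|J_{ij}|))$, and $|d_it_j|\le C|J_{ij}|\bar c$. Put $\Delta=g_i(x^{(j)})-g_i(x)$. The product rule gives
$$d_iL_jf=\bar c\,\Delta+(d_it_j)(g_j+x_ix_j\Delta/2).$$
Concavity gives
$$\mathbb E_\nu[T_i(x^{(j)})\mid x_{-i}]\ge\Lambda\big(m_i(x),y_i(x^{(j)})\big)\ge e^{-4|J_{ij}|}\Lambda_i.$$
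Since $T_i\ge0$, the term $(i,j)$ is at least
$$\mathbb E_\nu\Big[\bar c\,\Lambda_i\{\Delta^2-C|J_{ij}|(g_i^2+\Delta^2)\}-2\Lambda_ig_i(d_it_j)g_j\Big].$$
The terms in $\Delta^2$ are nonnegative once $\varepsilon_J$ is small. Moreover $d_it_j=v_j(J_{ij}+O(J_{ij}^2))$, and the matrix in parentheses has norm at most $\|J\|+C\sigma^2$. Hence
$$2\Big|\sum_{i\ne j}\Lambda_ig_i(d_it_j)g_j\Big|\le\sum_jv_jg_j^2+C_\beta\sum_i\Lambda_ig_i^2.$$
The diagonal terms absorb the first sum. We conclude that
$$\kappa_\Lambda\ge-C_\beta\Big(1+\max_i\sum_j|J_{ij}|\Big)\ge-C'_\beta\sqrt n.\qquad∎$$
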